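\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\numberwithin{equation}{section}

\begin{document}

\title[Multicritical fluctuations for two interacting blocks]
{Multicritical fluctuations for block spin Ising models with two interacting blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the mean-field Ising model with two macroscopic blocks. Block sizes,
couplings and external fields are arbitrary, except that the coupling between the
blocks is non-zero. We show that the free energy functional has at most four local
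minima, a minimum of order $2k$ being counted $k$ times, and that this is the only
restriction on the orders of coexisting phases. Within a phase, a block
magnetization therefore fluctuates on one of the scales $N^{-1/2}$, $N^{-1/4}$,
$N^{-1/6}$, $N^{-1/8}$. Up to spin flips, the last scale occurs in exactly one
model. If the parameters depend on $N$ and converge to those of a model as above,
the possible limit laws of an affinely rescaled block magnetization are exactly the
densities $e^{-P}$, with $P$ a polynomial of degree at most eight, and the laws
supported on at most four points.
\end{abstract}

\maketitle

\section{Introduction}
L\"owe and Schubert \cite{LS} determined the high temperature and the critical
fluctuations of the two-block Curie-Weiss model of Berthet, Rigollet and Srivastava
\cite{BRS}. In two remarks they suggest adding an external field and allowing
blocks of different sizes. Doing both, with separate parameters for each block,
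leads to the bipartite mean-field model of \cite{GC}. It is specified by
\[
\theta=(\gamma,\alpha,\beta_1,\beta_2,h_1,h_2)\in
\Theta:=(0,1)\times(\R\setminus\{0\})\times\R^4 .
\]
Let $S\subset\{1,\dots,N\}$ have $\lfloor\gamma N\rfloor$ elements. For
$\sigma\in\{-1,+1\}^N$ put
\begin{align*}
H_{N,\theta}(\sigma):={}&-\frac{\beta_1}{2N}\sum_{i,j\in S}\sigma_i\sigma_j
-\frac{\beta_2}{2N}\sum_{i,j\notin S}\sigma_i\sigma_j
-\frac{\alpha}{N}\sum_{i\in S,\,j\notin S}\sigma_i\sigma_j\\
&-h_1\sum_{i\in S}\sigma_i-h_2\sum_{i\notin S}\sigma_i ,
\end{align*}
and let $\mu_{N,\theta}$ be the Gibbs measure, proportional to $e^{-H_{N,\theta}}$.
We exclude $\alpha=0$, for which the blocks are independent Curie-Weiss models. By
$\Theta_+$ we denote the set of $\theta\in\Theta$ with positive semidefinite
interaction, i.e.\ with $\beta_1,\beta_2>0$ and $\beta_1\beta_2\ge\alpha^2$. We are
interested in the block magnetizations $m=(m_1,m_2)$,
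\[
m_1:=\frac1{|S|}\sum_{i\in S}\sigma_i,\qquad
m_2:=\frac1{|S^c|}\sum_{i\notin S}\sigma_i .
\]

\begin{theorem}[cf.\ {\cite[Theorems 1.2 and 1.3]{LS}}]\label{known}
Let $N$ be even, $\gamma=\frac12$, $\beta_1=\beta_2=\beta$, $0<\alpha<\beta$ and
$h_1=h_2=0$. If $\alpha+\beta<2$, then $\sqrt N m$ is asymptotically Gaussian. If
$\alpha+\beta=2$, then $N^{1/4}m_1$ has a limit law with density proportional to
$e^{-t^4/12}$, while $\sqrt N(m_1-m_2)$ is asymptotically Gaussian.
\end{theorem}

Gaussian and quartic laws are already present in the Curie-Weiss model. This
suggests the question of this note: which laws can a second block add, if all six
parameters may be tuned? The question concerns the minima of the free energy
functional
\begin{align*}
F_\theta(x,y):={}&\gamma_1I(x)+\gamma_2I(y)
-\tfrac12\beta_1\gamma_1^2x^2-\tfrac12\beta_2\gamma_2^2y^2\\
&-\alpha\gamma_1\gamma_2xy-\gamma_1h_1x-\gamma_2h_2y
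\end{align*}
on $[-1,1]^2$. Here $\gamma_1:=\gamma$, $\gamma_2:=1-\gamma$ and
$I(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$. The global minimizers of
$F=F_\theta$ are called \emph{phases}.

A local minimizer $z=(x_0,y_0)$ lies in the open square, since
$I'(\pm1)=\pm\infty$. It satisfies $\partial_y^2F(z)>0$, because the Hessian is
positive semidefinite and $\alpha\ne0$. Hence, near $z$, the equation
$\partial_yF=0$ defines an analytic curve $y=\psi(x)$. Put
$g(x)=g_\theta(x):=F(x,\psi(x))$. In analogy with Ellis and Newman \cite{EN}, we
say that $z$ has \emph{type} $k$ if
\begin{equation}\label{type}
g(x)-g(x_0)\sim\lambda(x-x_0)^{2k}\quad\text{as }x\to x_0,
\qquad\text{for some }\lambda>0 .
\end{equation}
The critical point in Theorem \ref{known} has type $2$. A count of parameters, as
in the Gibbs phase rule, would allow seven coexisting phases. The true restriction
is the following.

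\begin{theorem}\label{sumrule}
\leavevmode
\begin{itemize}
\item[(i)] For every $\theta\in\Theta$, all local minimizers of $F_\theta$ have
finite type, and their types sum to at most $4$.
\item[(ii)] For every $\theta\in\Theta_+$, the types of the phases sum to at most
$3$.
\item[(iii)] Let $k_1,\dots,k_r$ be positive integers with sum at most $4$. Then
for some $\theta\in\Theta$ there are exactly $r$ phases and, ordered by their first
coordinates, they have the types $k_1,\dots,k_r$. If the sum is at most $3$, one
can take $\theta\in\Theta_+$.
\end{itemize}
\end{theorem}

This determines the fluctuations for every fixed $\theta\in\Theta$. In the next
theorem, $\Delta$ is the analogue of the difference of the block magnetizations in
Theorem \ref{known}.

\begin{theorem}\label{fluct}
Let $\theta\in\Theta$, let $z=(x_0,y_0)$ be a phase of type $k\in\{1,2,3,4\}$, and
let $k^*$ be the largest type of a phase. For small $\vep>0$ the event
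$\{|m-z|<\vep\}$ has probability of order $N^{\frac1{2k^*}-\frac1{2k}}$.
Conditionally on this event,
\[
\Big(N^{\frac1{2k}}(m_1-x_0),\ \sqrt N\big(m_2-\psi(m_1)\big)\Big)
\Rightarrow(X,W),
\]
where $X$ has density proportional to $e^{-\lambda t^{2k}}$ and $W$ is an
independent centered Gaussian variable with variance $1/\partial_y^2F(z)$.

If $k\ge2$ and $\Delta:=m_2-y_0-\psi'(x_0)(m_1-x_0)$, then, jointly with the above,
\[
N^{1/k}\Delta\Rightarrow
\begin{cases}W+\kappa X^2,&k=2,\\ \kappa X^2,&k=3,4,\end{cases}
\qquad\text{where }\ \kappa:=\frac{x_0}{\alpha\gamma_2(1-x_0^2)^2}.
\]
This limit is Gaussian if and only if $h_1=h_2=0$.
\end{theorem}

Type $4$ turns out to be rigid. In particular, it forces the symmetry between the
blocks that is assumed in \cite{BRS,LS}. Put
\[
m^*:=\frac{\sqrt5}3,\qquad h^*:=\log\frac{3+\sqrt5}2+\frac{3\sqrt5}{16}.
\]

\begin{theorem}\label{octic}
For $\theta\in\Theta$, the functional $F_\theta$ has a local minimizer of type $4$
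if and only if
\begin{equation}\label{star}
\gamma=\tfrac12,\quad \beta_1=\beta_2=\tfrac{27}{16},\quad
|\alpha|=\tfrac{45}{16},\quad |h_1|=|h_2|=h^*,\quad \alpha h_1h_2<0 .
\end{equation}
These four models are related by flipping all spins in one or both blocks. In the
one with $\alpha<0$ and the uniform field $h_1=h_2=h^*$,
\[
\Big(N^{1/8}\,\frac{m_1-m_2}2,\ N^{1/4}\Big(\frac{m_1+m_2}2-m^*\Big)\Big)
\Rightarrow\Big(X,\ -\frac3{\sqrt5}X^2\Big),
\]
where $X$ has density proportional to
$\exp\big(-\frac9{700}(\frac{3t}2)^8\big)$.
\end{theorem}

Finally, we let the parameters depend on $N$, which covers all critical windows
around points of $\Theta$. We call a probability measure $\nu$ on $\R$ a
\emph{limit law at $\theta$} if there are $\theta_N\to\theta$, $c_N\in\R$ and
$d_N>0$ such that the distribution of $(m_1-c_N)/d_N$ under $\mu_{N,\theta_N}$
converges weakly to $\nu$.

\begin{theorem}\label{alllaws}
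A probability measure on $\R$ is a limit law at some $\theta\in\Theta$ if and only
if it has a density $e^{-P}$ with a real polynomial $P$ of degree at most $8$, or
it is supported on at most $4$ points. The same holds for $\Theta_+$, with $8$ and
$4$ replaced by $6$ and $3$.
\end{theorem}

\begin{remark}
The closest earlier bound is due to Gallo and Contucci
\cite[Proposition 6.4]{GC}, who state that there are at most five local minimizers,
without regard to their types. We do not use their argument, see the end of Section
\ref{sec:deg}. The symmetric model in zero or small field is analyzed in \cite{FU}.
For positive definite interactions, the limit law for $k=1$ in Theorem \ref{fluct}
is contained in \cite{FC}, and that for $k=2$ in zero field is due to Fedele
\cite{Fe}; see also \cite{LS,KLSS,KT}. The higher order laws in \cite{FC} require
a vanishing Hessian, which excludes $\alpha\neq0$, and \cite{Fe} leaves a complete
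description to future work. The regime $\alpha_N\to0$, recently studied in
\cite{BJS,LL}, is not covered by Theorem \ref{alllaws}.
\end{remark}

\begin{remark}
That symmetric models have degenerate points beyond type $2$ is known in physics.
For $\alpha<0$ and a uniform field, the symmetric model is the mean-field
metamagnet. Its tricritical points, and the ratio $\beta/|\alpha|=3/5$ at which
they change character, were found by Landau expansion, see Kincaid and Cohen
\cite{KC} and also \cite{GYS}. The point \eqref{star} corresponds to this ratio.
What we add is that nothing more degenerate exists in the six-parameter family,
that no other model is as degenerate, and the resulting classification. Conditioned
limit theorems go back to \cite{ENR}. Limit densities $e^{-P}$ with $\deg P\le 6$
were obtained near the tricritical point of the Blume-Emery-Griffiths model in
\cite{CEO}.
\end{remark}

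In Section \ref{sec:count} we prove the upper bounds in Theorem \ref{sumrule}. As
in Khovanskii's method \cite{Kh}, we use differentiation and Rolle's theorem to
remove the transcendental functions from the mean-field equations. With a suitable
parametrization, this ends in a polynomial of degree four. In Section
\ref{sec:deg} we find the most degenerate minima and describe their perturbations.
The limit theorems are proved in Section \ref{sec:prob}.

\section{Counting the minima of the free energy functional}\label{sec:count}
Flipping the spins in $S^c$ changes the signs of $\alpha$, $h_2$ and $y$. In this
section and the next we may therefore assume $\alpha>0$. Then
$\nabla F=\alpha\gamma_1\gamma_2\,(u(x)-y,\ v(y)-x)$, where
\[
u(x):=p\artanh x-ax-\eta_1,\qquad v(y):=q\artanh y-by-\eta_2
\]
and
\[
p:=\frac1{\alpha\gamma_2},\quad q:=\frac1{\alpha\gamma_1},\quad
a:=\beta_1\gamma_1p,\quad b:=\beta_2\gamma_2q,\quad
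\eta_1:=h_1p,\quad\eta_2:=h_2q .
\]
Here $(p,q,a,b,\eta_1,\eta_2)\in(0,\infty)^2\times\R^4$ are analytic coordinates
for $\theta$. We have $\theta\in\Theta_+$ if and only if $a,b>0$ and $ab\ge1$.
Note that $u''(x)$ has the sign of $x$, that $v''(y)$ has the sign of $y$, and that
$u''',v'''>0$.

The critical points of $F$ are the points $(x,u(x))$, where $x$ is a zero of
\[
f(x):=v(u(x))-x,\qquad\text{defined where }|u(x)|<1 .
\]
We have
\begin{equation}\label{derivs}
f'=v'(u)\,u'-1,\qquad f''=v''(u)\,(u')^2+v'(u)\,u'' .
\end{equation}
Zeros are always counted with multiplicity. We write $A\doteq B$ if $A$ equals $B$
times a positive analytic function.

At a local minimizer $(x_0,y_0)$ we have $u'(x_0)>0$, $v'(y_0)>0$ and
$f'(x_0)\ge0$. Near $x_0$,
\begin{equation}\label{fg}
f=v(u)-v(\psi)\doteq u-\psi\doteq g' .
\end{equation}
Thus type $k$ means $f(x)\doteq(x-x_0)^{2k-1}$. We cover the open square by the
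quadrants
\[
Q_{++}:=[0,1)^2,\quad Q_{-+}:=(-1,0)\times(0,1),\quad
Q_{--}:=-Q_{++},\quad Q_{+-}:=-Q_{-+}.
\]
Flipping all spins exchanges opposite quadrants and leaves $p,q,a,b$ unchanged.

\begin{lemma}\label{quadrants}
\leavevmode
\begin{itemize}
\item[(a)] If the origin is a local minimizer, it is the only one, and its type is
at most $2$.
\item[(b)] Otherwise, each of $Q_{++}$ and $Q_{--}$ contains at most one local
minimizer, and such a minimizer has type $1$.
\item[(c)] If $(x,y)\in Q_{-+}$ and $(x',y')\in Q_{+-}$ are local minimizers, then
$a>p$, $b>q$ and $ab>1$. Moreover, the two points are not both phases.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Here $u(0)=0$, and $u'$ and $v'$ are positive with strict minima at $0$. So $f$
is defined on an interval and $f'(x)>f'(0)\ge0$ for $x\ne0$. Moreover,
$f'''(0)>0$.

(b) Let $(x_0,y_0)\in Q_{++}\setminus\{0\}$ be a local minimizer. On $[x_0,1)$ the
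function $u$ increases, and \eqref{derivs} gives $f''>0$ there as long as $u<1$. So
$f$ has no zero to the right of $x_0$, which proves uniqueness. The order of the
zero $x_0$ is odd and at most $2$, hence it is $1$.

(c) Since $\artanh'\ge1$, we have $y'-y=u(x')-u(x)\ge(p-a)(x'-x)$. Together with
the same estimate for $v$, this gives
\[
(a-p)(x'-x)\ge y-y'>0,\qquad (b-q)(y-y')\ge x'-x>0 .
\]
Hence $a>p$, $b>q$ and $ab>(a-p)(b-q)\ge1$. Finally,
\[
F(x,y')+F(x',y)-F(x,y)-F(x',y')=-\alpha\gamma_1\gamma_2(x'-x)(y-y')<0 .\qedhere
\]
\end{proof}

It remains to study $Q_{-+}$. We parametrize the boundary of the region in
$Q_{-+}$ where the Hessian is positive definite by the slope $s=u'(x)$. Let
\[
J=(s_-,s_+):=\{s>0:\ s>p-a,\ 1/s>q-b\},
\]
a possibly empty interval. For $s\in J$ put
\[
\bar x(s):=-\sqrt{1-\frac p{s+a}},\qquad
\bar y(s):=\sqrt{1-\frac{qs}{1+bs}},\qquad
\varphi(s):=u(\bar x(s))-\bar y(s).
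\]
Then $u'(\bar x(s))=s$ and $v'(\bar y(s))=1/s$.

Suppose that $(x,u(x))\in Q_{-+}$ and $s:=u'(x)>0$. Automatically $s>p-a$. If
$s\notin J$, then $f'(x)>s(q-b)-1\ge0$. If $s\in J$, then $x=\bar x(s)$ and, as
$v''>0$ on $(0,1)$,
\begin{equation}\label{fphi}
f'(x)=s\big(v'(u(x))-v'(\bar y(s))\big)\doteq\varphi(s).
\end{equation}
In particular, \eqref{fphi} applies whenever $f'(x)\le0$. The change of variables
$x\mapsto s$ has negative derivative, so it preserves multiplicities and reverses
the order.

From $2\bar x\bar x'=p/(s+a)^2$ and $2\bar y\bar y'=-q/(1+bs)^2$ we see that
$\bar x',\bar y'<0$. Therefore
\begin{equation}\label{phiell}
\varphi'=s\bar x'-\bar y'=s|\bar x'|\,\big(e^{\ell/2}-1\big)\doteq\ell ,
\end{equation}
where
\begin{equation}\label{ell}
\ell(s):=2\log\frac{\bar y'(s)}{s\bar x'(s)}
=\log\frac{q^2\,(s+a)^3\,(s+a-p)}{p^2\,s^2\,(1+bs)^3\,(1+(b-q)s)} .
\end{equation}
This function does not depend on the fields. It is not constant, since
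\begin{equation}\label{ends}
\lim_{s\downarrow s_-}\ell(s)=\begin{cases}-\infty,&a<p,\\+\infty,&a\ge p,\end{cases}
\qquad
\lim_{s\uparrow s_+}\ell(s)=\begin{cases}+\infty,&b<q,\\-\infty,&b\ge q.\end{cases}
\end{equation}
For the rest of this section, let $n:=2$ if $\theta\in\Theta_+$ and $n:=4$
otherwise.

\begin{lemma}\label{zeros}
Assume $J\ne\emptyset$.
\begin{itemize}
\item[(a)] If $a\ge p$, $b\ge q$ and $ab\ge1$, then $\ell'<0$ on $J$.
\item[(b)] The function $\ell'$ has at most $n$ zeros in $J$. If it has exactly
$n$, then it is positive to the left of the smallest one.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) can be read off from
\[
\ell'(s)=\frac1{s+a-p}-\frac2s-\frac{b-q}{1+(b-q)s}-\frac{3(ab-1)}{(s+a)(1+bs)} .
\]
For (b), consider the polynomial
\[
\Pi(s):=s(s+a)(s+a-p)(1+bs)(1+(b-q)s)\,\ell'(s).
\]
On $J$ we have $\Pi\doteq\ell'$. The degree of $\Pi$ is at most $4$, its
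coefficient of $s^4$ is $2b(q-b)$, and
\[
\Pi(0)=2a(p-a),\qquad \Pi(-a)=3ap(1-ab)(1-ab+aq).
\]
Inserting $s_-=p-a$ and $s_+=1/(q-b)$, respectively, we also find
\begin{equation}\label{Piends}
\Pi(s_-)>0\ \text{ if }a<p,\qquad \Pi(s_+)>0\ \text{ if }b<q .
\end{equation}
Since $\ell$ is not constant, $\Pi$ has at most four zeros. Suppose that it has
four zeros in $J$. Then $\Pi$ has one and the same sign at all real points outside
their convex hull. If this sign were negative, \eqref{Piends} would give $a\ge p$
and $b\ge q$, and (a) would give $ab<1$. But then $-a<0$ and $\Pi(-a)>0$, a
contradiction. This settles the case $n=4$.

Now let $a,b>0$ and $ab\ge1$. If $a\ge p$ and $b\ge q$, we use (a). If $a<p$ and
$b<q$, then $\Pi$ is positive at $0$ and near $-\infty$, while $\Pi(-a)\le0$. So at
least two zeros of $\Pi$ are negative, and the claim follows from \eqref{Piends}.

The two remaining cases are interchanged by exchanging $(a,p)$ with $(b,q)$, which
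replaces $\ell(s)$ by $-\ell(1/s)$. It thus suffices to show that $\ell'$ has at
most one zero if $a<p$ and $b\ge q$. In this case $s_-=p-a$ and
\[
(s-s_-)\ell'(s)=1-\frac{2(s-s_-)}s-\frac{(b-q)(s-s_-)}{1+(b-q)s}
-\frac{3(ab-1)(s-s_-)}{(s+a)(1+bs)} .
\]
This is negative for $s>2s_-$. On $(s_-,2s_-]$ the first fraction has positive
derivative and the second has non-negative derivative. So has the third, because
\[
\frac1{s-s_-}\ge\frac2s>\frac1{s+a}+\frac b{1+bs}
\]
on this interval. Hence there is at most one zero, and it is simple.
\end{proof}

Parts (i) and (ii) of Theorem \ref{sumrule} follow from Lemma \ref{quadrants}(c)
and the next proposition.

\begin{proposition}\label{count}
All local minimizers have finite type. If both $Q_{-+}$ and $Q_{+-}$ contain a
local minimizer, then each of the four quadrants contains at most one, and all have
type $1$. Otherwise, the types of all local minimizers sum to at most $n/2+2$.
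\end{proposition}

\begin{proof}
By Lemma \ref{quadrants}(a) we may assume that the origin is not a local minimizer.
If $f$ vanished identically near a local minimizer in $Q_{-+}$, then $\ell$ would
vanish identically by \eqref{fphi} and \eqref{phiell}, contrary to \eqref{ends}.
By symmetry and Lemma \ref{quadrants}(b), all types are therefore finite.

\smallskip\noindent\underline{Step 1: Minimizers in $Q_{-+}$.}
Take finitely many local minimizers $(x_i,y_i)\in Q_{-+}$ with $x_1<\dots<x_r$ and
types $k_1,\dots,k_r$. Let $K:=\sum_ik_i$ and assume $K\ge2$. We have $u'>0$ on
$(-1,x_r]$, and hence $0<u<1$ on $[x_1,x_r]$. At each $x_i$ the sign of $f$ changes
from $-$ to $+$. So $f$ has at least
\[
\sum_i(2k_i-1)+(r-1)=2K-1
\]
zeros in $[x_1,x_r]$, and $f'$ has at least $2K-2$ zeros there. Let $x^-\le x^+$ be
the smallest and the largest zero of $f'$ in this interval. As $f'>0$ in punctured
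neighbourhoods of $x_1$ and $x_r$, we have $f'>0$ just left of $x^-$ and just right
of $x^+$.

Put $t_1:=u'(x^+)\le t_2:=u'(x^-)$. By \eqref{fphi}, $\varphi$ has at least $2K-2$
zeros in $[t_1,t_2]\subset J$. It vanishes at $t_1$ and $t_2$ and is positive just
outside $[t_1,t_2]$. Rolle's theorem and \eqref{phiell} now show that $\ell$ has at
least $2K-3$ zeros in $[t_1,t_2]$, and that
\begin{equation}\label{signs}
\ell<0\ \text{ just left of }t_1,\qquad \ell>0\ \text{ just right of }t_2 .
\end{equation}

If both $Q_{-+}$ and $Q_{+-}$ contain local minimizers, then $\ell$ is decreasing
by Lemmas \ref{quadrants}(c) and \ref{zeros}(a). This contradicts \eqref{signs}, so
$K\ge2$ is impossible. The same holds for $Q_{+-}$, which proves the second
assertion. By symmetry, we may assume from now on that $Q_{+-}$ contains no local
minimizer.

\smallskip\noindent\underline{Step 2: The adjacent quadrants.}
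We keep the setting of Step 1, with $K\ge2$, and claim:
\begin{itemize}
\item If $Q_{++}$ contains a local minimizer, then $\ell>0$ somewhere in
$(s_-,t_1)$.
\item If $Q_{--}$ contains a local minimizer, then $\ell<0$ somewhere in
$(t_2,s_+)$.
\end{itemize}

Let $(x',y')\in Q_{++}$ be a local minimizer. For $a\ge p$ the claim follows from
\eqref{ends}. For $a<p$ we have $u'>0$ everywhere, so $0<u<1$ and $v'(u)>0$ on
$[x_r,x']$. Since $f(x_r)=f(x')=0$ and $f$ is not constant, $f'$ is negative
somewhere in $(x_r,x')$. By \eqref{derivs}, $f''>0$ on $[0,x']$. Hence $f'(x)<0$
for some $x\in(x_r,0)$. The corresponding slope $s$ lies in $(s_-,t_1)$ and
satisfies $\varphi(s)<0=\varphi(t_1)$. So $\varphi'$, and with it $\ell$, is
positive somewhere in $(s,t_1)$.

Let $(x',y')\in Q_{--}$ be a local minimizer. For $b\ge q$ we use \eqref{ends}
again. For $b<q$ we have $v'>0$ everywhere, so $x'=v(y')<v(y_1)=x_1$. On $[x',x_1]$
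the function $u$ increases from $y'\le0$ to $y_1>0$. As before, $f'$ is negative
somewhere in $(x',x_1)$. By \eqref{derivs}, $f''<0$ on the part of this interval
where $u\le0$. Hence $f'(x)<0$ for some $x<x_1$ with $u(x)>0$. The corresponding
slope $s$ lies in $(t_2,s_+)$ and satisfies $\varphi(s)<0=\varphi(t_2)$. So $\ell$
is negative somewhere in $(t_2,s)$.

\smallskip\noindent\underline{Step 3: The count.}
Let $L\in\{0,1,2\}$ be the number of local minimizers in $Q_{++}\cup Q_{--}$. They
have type $1$, so we must show $K+L\le n/2+2$. This is clear for $K\le1$.

Let $K\ge2$. By Step 2 and \eqref{signs}, each of the $L$ minimizers yields a
further zero of $\ell$ outside $[t_1,t_2]$. We have thus found $2K-3+L$ zeros of
$\ell$, and $\ell'$ has at least $2K-4+L$ zeros in their convex hull. By Lemma
\ref{zeros}(b),
\[
2K-4+L\le n .
\]
Since $n$ is even, this proves the claim for $L\le1$.

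For $L=2$ we have to exclude equality. In case of equality, $\ell'$ has exactly $n$
zeros, all of them in the convex hull just mentioned. By Step 2, this hull lies to
the right of a point where $\ell>0$. So $\ell'$ is negative somewhere to the left
of its smallest zero, which contradicts Lemma \ref{zeros}(b). Hence $2K\le n$, as
required.
\end{proof}

\section{The most degenerate minima and their perturbations}\label{sec:deg}
By Lemma \ref{quadrants}, a local minimizer of type $k\ge3$ lies in $Q_{-+}$, after
flipping all spins if necessary. By \eqref{fg}, \eqref{fphi} and \eqref{phiell}, a
point $z\in Q_{-+}$ is a local minimizer of type $k\ge2$ if and only if it is a
critical point of the form $z=(\bar x(s),\bar y(s))$, $s\in J$, and
\begin{equation}\label{crit}
\ell(s+\vep)\sim c\,\vep^{2k-3}\quad\text{as }\vep\to0,\qquad\text{for some }c>0 .
\end{equation}
Given $s,p,q,a,b$, exactly one choice of $\eta_1,\eta_2$ makes $z$ a critical
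point.

To analyze \eqref{crit} we introduce
\[
w_1:=\frac{a-s}{a+s},\quad w_2:=\frac{a-p-s}{a-p+s},\quad
w_3:=\frac{1-bs}{1+bs},\quad w_4:=\frac{1-(b-q)s}{1+(b-q)s}.
\]
For $s\in J$ we have $w_2<w_1<1$ and $-1<w_3<w_4$. The vectors $w$ and
$(a/s,p/s,bs,qs)$ are analytic functions of each other, and \eqref{ell} shows that
\begin{equation}\label{scaling}
\ell(s)+2\log s\quad\text{is a function of $w$ alone.}
\end{equation}
The argument of the logarithm in \eqref{ell} is multiplied by
\[
\frac{(1-w_1\tau)^3(1-w_2\tau)(1-\tau)^2}{(1-w_3\tau)^3(1-w_4\tau)(1+\tau)^2}
\]
when $s$ is replaced by $s\frac{1+\tau}{1-\tau}$. Hence, for small $\tau$,
\begin{equation}\label{moments}
\ell\Big(s\,\frac{1+\tau}{1-\tau}\Big)=\ell(s)-\sum_{j\ge1}\frac{M_j}j\,\tau^j ,
\end{equation}
where $M_j$ is the $j$-th moment of the signed measure
\[
\chi:=(3\delta_{w_1}+\delta_{w_2}+2\delta_1)-(3\delta_{w_3}+\delta_{w_4}+2\delta_{-1}).
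\]

\begin{lemma}\label{unique}
Let $s\in J$. Then \eqref{crit} holds with $k=4$ if and only if $s=1$,
$a=b=\frac35$ and $p=q=\frac{32}{45}$. In this case $c=\frac{27}{2048}$.
\end{lemma}

\begin{proof}
By \eqref{moments}, the condition says that $\ell(s)=0$, $M_1=\dots=M_4=0$ and
$M_5<0$. Assume this. The measure $\chi$ is not zero, because the leftmost atoms of
the two brackets have different masses. It annihilates all polynomials of degree at
most $4$. If its atoms had at most four sign changes, some polynomial of degree at
most $4$ would have the sign of $\chi$ at every atom, which is impossible. So the
six points are distinct and their signs alternate. This leaves
\[
w_2<-1<w_1<w_3<1<w_4\qquad\text{or}\qquad -1<w_2<w_3<w_1<w_4<1 .
\]
In the second case $M_1=3(w_1-w_3)+w_2-w_4+4>0$. Thus the first case holds.

The equations $M_2=M_4=0$ read
\[
3w_1^2+w_2^2=3w_3^2+w_4^2,\qquad 3w_1^4+w_2^4=3w_3^4+w_4^4 .
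\]
By the identity $4(3A^2+B^2)-(3A+B)^2=3(B-A)^2$, the positive numbers
$w_2^2-w_1^2$ and $w_4^2-w_3^2$ coincide. Hence $w_1^2=w_3^2$ and $w_2^2=w_4^2$,
that is, $w_3=-w_1$ and $w_4=-w_2$. Now $M_1=0$ gives $w_2=-2-3w_1$, and $M_3=0$
becomes $(w_1+1)^2(4w_1+1)=0$. Therefore
\[
w=\big(-\tfrac14,-\tfrac54,\tfrac14,\tfrac54\big),\qquad\text{i.e.}\qquad
\frac as=bs=\frac35,\quad \frac ps=qs=\frac{32}{45}.
\]
For these values $\ell(s)=-2\log s$, so $s=1$.

Conversely, these parameters give $\ell(1)=M_1=\dots=M_4=0$ and
$M_5=-\frac{135}{64}$. Since $\vep\sim2\tau$, we obtain $c=\frac{27}{2048}$.
\end{proof}

We denote by $\theta^{(4)}$ the parameter found in Lemma \ref{unique}, with the
fields that make $(\bar x(1),\bar y(1))=(-m^*,m^*)$ a critical point:
\[
\theta^{(4)}=\big(\tfrac12,\tfrac{45}{16},\tfrac{27}{16},\tfrac{27}{16},-h^*,h^*\big).
\]
For an example of type $3$ in $\Theta_+$, take $s=1$, $a=b=3$ and
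$p=q=\frac{32}9$. Then $w=(\frac12,-\frac72,-\frac12,\frac72)$, so
$\ell(1)=M_1=M_2=0$ and $M_3=-81$. Thus \eqref{crit} holds with $k=3$. The
minimizer is $(-\frac13,\frac13)$, and the parameter is
\[
\theta^{(3)}=\big(\tfrac12,\tfrac9{16},\tfrac{27}{16},\tfrac{27}{16},-h,h\big),
\qquad h:=\tfrac12\log2-\tfrac3{16}.
\]
It lies in the interior of $\Theta_+$. By Proposition \ref{count}, for $k=3,4$ the
minimizer of type $k$ is the only local minimizer of $F_{\theta^{(k)}}$. In
particular, it is the unique phase.

We next show that the parameters of the model produce all small polynomial
perturbations of these two minima. In the language of singularity theory, the
family is a versal unfolding.

\begin{lemma}\label{unfold}
Let $k\in\{3,4\}$, let $(x_0,y_0)$ be the phase of $\theta^{(k)}$, and let
$\lambda$ be as in \eqref{type}. There is $\delta>0$ such that for every real monic
polynomial $P$ of degree $2k$ close enough to $P_0(\xi):=\xi^{2k}$ there are
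$\theta_P$, $x_P$ and $C_P$ with
\[
g_{\theta_P}(x_P+\xi)=C_P+P(\xi)E(\xi,P)\qquad\text{for }|\xi|\le\delta .
\]
Here $(x_P,\theta_P)\to(x_0,\theta^{(k)})$ as $P\to P_0$. The function $E$ is
continuous, $E(0,P_0)=\lambda$, and $\lambda/2\le E\le2\lambda$.
\end{lemma}

\begin{proof}
\underline{Step 1:}
By the implicit function theorem, $\psi$ and $g$ are analytic functions of
$(x,\theta)$ near the base point $(x_0,\theta^{(k)})$. So are the positive factors
in \eqref{fg}, \eqref{fphi} and \eqref{phiell}. We claim that the differentials of
\begin{equation}\label{jet}
(x,\theta)\mapsto g_\theta^{(j)}(x),\qquad 1\le j\le2k-1,
\end{equation}
at the base point are linearly independent.

Suppose that $A(x,\theta)$ is analytic and that the vector
$(A,\partial_xA,\dots,\partial_x^{r}A)$ vanishes at the base point. Multiply $A$ by
a positive analytic function, or replace $x$ by another coordinate, which may
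depend on $\theta$. Then the vector is multiplied by an invertible triangular
matrix of analytic functions. As the vector vanishes at the base point, the span of
the differentials of its entries at this point does not change.

We apply this successively to \eqref{fg}, \eqref{fphi} and \eqref{phiell}, with
$s=u'(x)$. By \eqref{moments}, the vectors $(\ell',\dots,\ell^{(2k-4)})$ and
$(M_1,\dots,M_{2k-4})$ are related by such a matrix as well. So the differentials
of \eqref{jet} span the same space as those of the $2k-1$ functions
\[
f,\quad\varphi,\quad\ell,\quad M_1,\ \dots,\ M_{2k-4}.
\]
We compute the latter in the local coordinates $(\eta_2,\eta_1,s,w)$ for
$(x,\theta)$. Only $f$ depends on $\eta_2$, and $\partial_{\eta_2}f=-1$. Among the
other functions only $\varphi$ depends on $\eta_1$, and
$\partial_{\eta_1}\varphi=-1$. The $M_j$ depend on $w$ alone, while
$\partial_s\ell=-2/s$ at fixed $w$ by \eqref{scaling}. Finally, up to non-zero
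factors in its rows and columns, $(\partial M_j/\partial w_i)_{1\le i,j\le4}$ is
the Vandermonde matrix $(w_i^{j-1})$. It is invertible, since in both cases the
$w_i$ are distinct. This proves the claim.

\smallskip\noindent\underline{Step 2:}
Regard $x$, $\theta$, a real number $C$ and the lower coefficients of $P$ as
variables near $x_0$, $\theta^{(k)}$, $g_{\theta^{(k)}}(x_0)$ and $0$. The
Weierstrass division theorem gives, for small $\xi$, a unique decomposition
\[
g_\theta(x+\xi)-C=P(\xi)\,\tilde E+\sum_{j=0}^{2k-1}r_j\,\xi^j ,
\]
where $\tilde E$ is real analytic in all variables and the $r_j$ are real analytic
in $(x,\theta,C,P)$. For $P=P_0$ we have $r_0=g_\theta(x)-C$ and
$r_j=g_\theta^{(j)}(x)/j!$ for $j\ge1$. So $r=(r_j)$ vanishes at the base point,
where $\tilde E=\lambda$ for $\xi=0$. By Step 1, the derivative of $r$ with respect
to $(x,\theta,C)$ is surjective there. The implicit function theorem provides a
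continuous solution $P\mapsto(x_P,\theta_P,C_P)$ of $r=0$ through the base point.
Inserting it into $\tilde E$ defines $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sumrule}(iii)]
Let $K:=\sum_ik_i$. Take $k=4$ if $K=4$ and $k=3$ otherwise, and apply Lemma
\ref{unfold} to
\[
P(\xi)=(\xi^2+\vep^2)^{k-K}\prod_{i=1}^r(\xi-i\vep)^{2k_i}.
\]
As $\vep\downarrow0$, $F_{\theta_P}$ converges uniformly to $F_{\theta^{(k)}}$. So
for small $\vep$ all phases of $\theta_P$ are close to the unique phase of
$\theta^{(k)}$. They lie on the graph of $\psi$, and they correspond to the points
of $[x_P-\delta,x_P+\delta]$ at which $g_{\theta_P}$ is smallest. These are the
points $x_P+i\vep$, and their types are $k_i$. For $k=3$ and small $\vep$ we have
$\theta_P\in\Theta_+$.
\end{proof}

\begin{remark}
Near $\theta^{(4)}$ we have $a<p$ and $b<q$, so both curves $y=u(x)$ and $x=v(y)$
are monotone. With four phases they nevertheless meet in at least seven points. The
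count in \cite[Section 6]{GC} allows at most three intersections on a monotone
piece, and this is why we have not relied on it.
\end{remark}

\section{Proof of Theorems \ref{fluct}, \ref{octic} and \ref{alllaws}}\label{sec:prob}
Since the interaction may be indefinite, we use Stirling's formula in place of a
Hubbard-Stratonovich transformation. Let $\theta_N\to\theta\in\Theta$ and write
$\mu_N:=\mu_{N,\theta_N}$. By Theorem \ref{sumrule}, $\theta$ has finitely many
phases $z_i=(x_i,y_i)$. The $x_i$ are distinct, because a critical point is
determined by its first coordinate.

Choose small closed rectangles $U_i\times V_i\subset(-1,1)^2$ centered at $z_i$,
with disjoint $U_i$, such that the following holds for large $N$. On
$U_i\times V_i$, the function $\partial_y^2F_{\theta_N}$ is bounded below by a
positive constant. For $x\in U_i$, the equation $\partial_yF_{\theta_N}(x,y)=0$ has
a solution $y=\psi_N(x)$ in the middle half of $V_i$. On $U:=\bigcup_iU_i$ put
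$g_N(x):=F_{\theta_N}(x,\psi_N(x))$. Then $g_N\to g_\theta$ uniformly, together
with all derivatives. The values of $m_1$ form a lattice with mesh of order $1/N$,
whose elements we call lattice points.

\begin{lemma}\label{reduce}
Outside any neighbourhood of the set of phases, $m$ has exponentially small
probability. Uniformly in the lattice points $x\in U_i$,
\begin{equation}\label{marginal}
\mu_N(m_1=x,\ m_2\in V_i)=(1+o(1))\,K_N\,\varrho_N(x)\,e^{-Ng_N(x)} .
\end{equation}
Here $K_N$ depends neither on $x$ nor on $i$, and the functions $\log\varrho_N$ are
bounded and Lipschitz on $U$, uniformly in $N$. As $N\to\infty$ and $x\to x_i$, the
law of $\sqrt N(m_2-\psi_N(x))$ given $\{m_1=x,\ m_2\in V_i\}$ converges to the
centered Gaussian law with variance $1/\partial_y^2F_\theta(z_i)$.
\end{lemma}

\begin{proof}
Let $\hat\theta_N$ be $\theta_N$ with its first entry replaced by $|S|/N$. Then
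$D_N:=N(F_{\theta_N}-F_{\hat\theta_N})$ is uniformly bounded, and uniformly
Lipschitz on compact subsets of the open square. By Stirling's formula,
$\mu_N(m=(x,y))$ is proportional to
\[
\frac{1+o(1)}{\sqrt{(1-x^2)(1-y^2)}}\;e^{D_N(x,y)-NF_{\theta_N}(x,y)},
\]
uniformly on such subsets. On the whole square it is proportional to
$e^{-NF_{\theta_N}(x,y)+O(\log N)}$, which gives the first assertion.

For $x\in U_i$ substitute $y=\psi_N(x)+t/\sqrt N$. Then
$N(F_{\theta_N}(x,y)-g_N(x))$ is at least a constant times $t^2$ for $y\in V_i$.
For bounded $t$ it equals $\frac12\partial_y^2F_{\theta_N}(x,\psi_N(x))\,t^2+o(1)$,
uniformly in $x$. The sum over $y\in V_i$ is therefore a Riemann sum, with mesh of
order $N^{-1/2}$, for a Gaussian integral. This proves the other assertions, with
\[
\varrho_N(x)=e^{D_N(x,y)}\big((1-x^2)(1-y^2)\,\partial_y^2F_{\theta_N}(x,y)\big)^{-1/2}
\quad\text{at }y=\psi_N(x).\qedhere
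\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{fluct}]
Take $\theta_N=\theta$ and let $z=z_i$. We may assume
$g(x)-g(x_0)\ge\frac\lambda2(x-x_0)^{2k}$ on $U_i$. Substitute
$x=x_0+N^{-1/(2k)}t$ in \eqref{marginal}. By dominated convergence of the Riemann
sums, the conditional law of $t$ given $m\in U_i\times V_i$ converges to that of
$X$. Moreover, this event has probability of order
$K_Ne^{-N\min F}N^{1-1/(2k)}$. Comparing the phases gives the stated order.
Replacing the rectangle by a small ball changes the event by a set of exponentially
small probability. The last assertion of Lemma \ref{reduce} yields the joint
convergence to the independent pair $(X,W)$.

Let $k\ge2$. Flipping $S^c$ changes the signs of both $\Delta$ and $\kappa$, so we
may assume $\alpha>0$. By \eqref{fg}, $u-\psi$ has a zero of order at least $3$ at
$x_0$. Thus $\psi''(x_0)=u''(x_0)=2\kappa$ and
\[
\Delta=\big(m_2-\psi(m_1)\big)+\kappa(m_1-x_0)^2+O(|m_1-x_0|^3).
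\]
This gives the limit of $N^{1/k}\Delta$.

If $h_1=h_2=0$, then $F(|x|,|y|)<F(x,y)$ whenever $xy<0$. Hence
$z\in Q_{++}\cup Q_{--}$, and Lemma \ref{quadrants} gives $z=0$ and $k=2$. The
limit is then $W$. If $(h_1,h_2)\ne0$, the origin is not a critical point, and
Lemma \ref{quadrants}(b) gives $x_0y_0<0$. So $\kappa\ne0$, and $\kappa X^2$ is
neither constant nor Gaussian. By Cram\'er's theorem, the independent summands of a
Gaussian variable are Gaussian or constant. Hence $W+\kappa X^2$ is not Gaussian
either.
\end{proof}

\begin{remark}
Suppose that $(h_1,h_2)\ne0$ and $\alpha h_1h_2\ge0$. After spin flips, $\alpha>0$
and $h_1,h_2\ge0$. If $(x,y)$ is a phase, then so is $(|x|,|y|)$, and $xy\ge0$. Two
opposite points can both be critical only in zero field, so the phase lies in
$Q_{++}$. By Lemma \ref{quadrants}(b) it is unique and of type $1$. Theorem
\ref{fluct} thus contains the Central Limit Theorem in an external field that is
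expected in \cite{LS}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{octic}]
By Lemma \ref{unique} and the discussion before it, type $4$ occurs exactly for the
images of $\theta^{(4)}$ under spin flips. These are the parameters in
\eqref{star}, and each of them has a unique phase.

We compute $\lambda$ at $\theta^{(4)}$. Put
$\omega:=v''(m^*)=-u''(-m^*)=12/\sqrt5$, so that $|\bar x'(1)|=1/\omega$. With
$c=\frac{27}{2048}$, equation \eqref{phiell} gives
$\varphi(1+\vep)\sim\frac c{12\omega}\vep^6$. For $x=-m^*+\xi$ the slope is
$1+\vep$ with $\vep\sim-\omega\xi$. So \eqref{fphi} gives
\[
f'(x)\sim\omega\,\varphi(1+\vep)\sim\frac{c\,\omega^6}{12}\,\xi^6 .
\]
Since $v'(m^*)=1$, we have $g'\sim\frac\alpha4f$. Therefore
\[
\lambda=\frac{45}{64}\cdot\frac{c\,\omega^6}{12\cdot7\cdot8}
=\frac9{700}\Big(\frac32\Big)^8 .
\]
Spin flips do not change $\lambda$. For $\alpha=-\frac{45}{16}$ and $h_1=h_2=h^*$
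the phase is $(m^*,m^*)$, with $\psi'(m^*)=-1$ and $\kappa=-6/\sqrt5$. Hence
$\Delta=m_1+m_2-2m^*$ and $\frac12(m_1-m_2)=m_1-m^*-\frac12\Delta$. The claim now
follows from Theorem \ref{fluct}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alllaws}]
Let $\bar k:=4$ for the statement about $\Theta$, and $\bar k:=3$ for the statement
about $\Theta_+$. Let $\pi_N$ be the probability measure on the lattice points of
$U$ that is proportional to $\varrho_Ne^{-Ng_N}$. By Lemma \ref{reduce}, the total
variation distance between $\pi_N$ and the law of $m_1$ tends to $0$. So we may
work with $\pi_N$.

\smallskip\noindent\underline{Step 1: There are no other limit laws.}
Suppose that $(m_1-c_N)/d_N\Rightarrow\nu$. We may pass to subsequences. For large
$N$, the minimum of $g_N$ on $U$ is attained at an interior point, and $g_N''$ is
uniformly bounded. So $N(g_N-\min g_N)\le1$ at a number of lattice points of order
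at least $\sqrt N$. Hence the largest atom of $\pi_N$ tends to $0$. By tightness
$Nd_N\to\infty$, so the mesh of the rescaled lattice tends to $0$.

By Theorem \ref{sumrule}, $m_1$ concentrates near at most $\bar k$ points $x_i$. If
$d_N$ is bounded away from $0$, then the rescaled variable concentrates on at most
$\bar k$ intervals of arbitrarily small length. In this case $\nu$ is supported on
at most $\bar k$ points.

Otherwise we may assume $d_N\to0$ and, by tightness, $c_N\to x_i$ for some $i$. Let
$k\le\bar k$ be the type of $z_i$ and put
\[
G_N(t):=N\big(g_N(c_N+d_Nt)-g_N(c_N)\big).
\]
Let $A_N$ be the largest absolute value of the Taylor coefficients of $G_N$ at $0$
of orders $1,\dots,2k$. Then $A_N\ge\frac\lambda2Nd_N^{2k}$ for large $N$. For
bounded $t$, the Taylor remainder is $O(Nd_N^{2k+1})=o(A_N)$. Along a subsequence,
$A_N\to A\in[0,\infty]$ and $G_N/A_N\to P$ locally uniformly, where $P$ is a
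non-constant polynomial of degree at most $2k$. Also,
$\varrho_N(c_N+d_Nt)/\varrho_N(c_N)\to1$ locally uniformly.

If $A<\infty$, convergence of Riemann sums shows that $\nu$ is proportional to
$e^{-AP(t)}dt$ on every bounded interval, and hence on $\R$. If $A=\infty$ and
$P(t)>P(t')$, then the mass of a small neighbourhood of $t$ is negligible compared
with that of a neighbourhood of $t'$, so it tends to $0$. Thus $\nu$ is supported
on the global minimizers of $P$, of which there are at most $k$.

\smallskip\noindent\underline{Step 2: All these laws occur.}
Write $k=\bar k$. We choose monic polynomials $P_N\to\xi^{2k}$ of degree $2k$ and
take $\theta_N:=\theta_{P_N}\to\theta^{(k)}$ and $c_N:=x_{P_N}$ from Lemma
\ref{unfold}. For $U$ small enough, $\pi_N$ gives the lattice point $c_N+d_Nt$ a
mass proportional to $\varrho_N(c_N+d_Nt)\,e^{-\Phi_N(t)}$, where
\[
\Phi_N(t):=N\,P_N(d_Nt)\,E(d_Nt,P_N).
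\]
In each case $d_N\to0$. So, locally uniformly in $t$, the factor $\varrho_N$ is
asymptotically constant and $E(d_Nt,P_N)\to\lambda$.

Let $\nu$ have a density proportional to $e^{-P}$ with $\deg P\le2k$. The degree of
$P$ is even and positive, its leading coefficient $c$ is positive, and we may
assume $P\ge0$. We choose
\begin{align*}
d_N&=\Big(\frac c{\lambda N}\Big)^{\frac1{2k}},&
P_N(\xi)&=\frac{P(\xi/d_N)}{\lambda N}&&\text{if }\deg P=2k,\\
d_N&=N^{-\frac1{2k-1}},&
P_N(\xi)&=\xi^{2k}+\frac{P(\xi/d_N)}{\lambda N}&&\text{if }\deg P\le2k-2 .
\end{align*}
In both cases $P_N$ is monic and converges to $\xi^{2k}$. Moreover, $\Phi_N\to P$
locally uniformly and $\Phi_N\ge P/2$. Dominated convergence gives the limit $\nu$.

Finally, let $\nu=\sum_{i=1}^r\nu_i\delta_{t_i}$ with $r\le k$, distinct $t_i$ and
$\nu_i>0$. Put
\[
R(t):=(1+t^2)^{k-r}\prod_{i=1}^r(t-t_i)^2 ,
\]
and let $T$ be the polynomial of degree less than $r$ with
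$e^{-T(t_i)}=\nu_i\sqrt{R''(t_i)}$ for all $i$. We choose
\[
d_N=N^{-\frac1{2k+1}},\qquad
P_N(\xi)=d_N^{2k}R(\xi/d_N)+\frac{T(\xi/d_N)}{\lambda N}.
\]
Again $P_N$ is monic and converges to $\xi^{2k}$. Now $\Phi_N=(B_NR+T)E/\lambda$
with $B_N:=\lambda N^{1/(2k+1)}\to\infty$. Since $|T|$ is bounded by a multiple of
$1+R$, we have $\Phi_N\ge\frac14B_NR-O(1)$. So the mass concentrates within a
distance of order $B_N^{-1/2}$ of the points $t_i$. This distance is much larger
than the mesh, which has order $1/(Nd_N)$. By Laplace's method, the mass near $t_i$
is asymptotically proportional to $e^{-T(t_i)}/\sqrt{R''(t_i)}=\nu_i$. Hence the
limit is $\nu$.
\end{proof}

\end{document}
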